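# Monotonic Networks from a Single Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotonic network is a minimum of maxima of hyperplanes with positive weights. Sill proved that such networks uniformly approximate every continuous monotonic function with bounded partial derivatives on the unit cube. We give a proof consisting of one identity and one estimate. A single grid supplies both the base points and the weights of the hyperplanes, and the mean value theorem expresses the error as a min-max of dot products. The proof has no case analysis or compactness argument, and the weights are strictly positive from the start.

## 1 Introduction

Building a constraint into a learning model raises the question of whether anything else has been excluded along with the forbidden functions. For monotonicity, an answer was given in (Sill, 1997). The min-max networks introduced there are always monotonic, yet they come arbitrarily close to any continuous monotonic target with bounded partial derivatives. The model has since been adapted to partially monotonic problems (Daniels and Velikova, 2010), and a smooth version derives its approximation guarantee from Sill's theorem (Igel, 2024).

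Sill's proof builds a staircase. Each grid point receives a flat plane and several steep ones, and a case analysis over the grid traps the network between the target's values at two corners of a cell. The same bracketing is used for related architectures in (Mikulincer and Reichman, 2022) and (Alavi et al., 2026).

The work closest to ours comes from game theory, where a Lipschitz function $f$ is written exactly as an infinite min-max of the hyperplanes $f(\mathbf{s})+\mathbf{w}\cdot(\mathbf{x}-\mathbf{s})$ (Evans, 1984; Evans and Souganidis, 1984). We borrow these hyperplanes, along with the idea that one player picks a base point and the other replies with a slope. Akian, Gaubert and Hochart give a version which covers monotonic functions, and they show that finitely many base points suffice for approximation (Akian et al., 2016, Theorem 3.4 and Proposition 4.4). Their approximant is an envelope of cones of the kind introduced in (McShane, 1934) and applied to monotonic data in (Beliakov, 2005).

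Our contribution is a shortcut. We put the slopes on the same grid as the base points and read off the error directly. The two approximations then enter as the two factors of one product, so a single estimate bounds the error from both sides. The only outside result used is the one-variable mean value theorem.

Section 2 recalls the model. Section 3 contains the entire proof. Section 4 compares it with other proofs and records some variants, and Section 5 concludes.

## 2 Architecture

A monotonic network on $D$ inputs has finitely many groups, each made up of finitely many hyperplanes. It computes

$$y(\mathbf{x})=\min_k\ \max_j\ \big[\mathbf{w}^{(k,j)}\cdot\mathbf{x}-t^{(k,j)}\big],$$

where $k$ runs over the groups and $j$ over the hyperplanes of group $k$. The thresholds $t^{(k,j)}$ are arbitrary real numbers. Sill represents each weight as an exponential $e^z$, so we require all weights to be strictly positive. We discuss only increasing monotonicity, since the substitution $x_d\mapsto 1-x_d$ handles a decreasing input.

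## 3 Universal Approximation Capability

As in (Sill, 1997), $\mathbf{x}'$ *dominates* $\mathbf{x}$ when $x'_d\ge x_d$ for every $d$, and $m$ is *monotonic* when this implies $m(\mathbf{x}')\ge m(\mathbf{x})$. In the statement below the network depends on $\epsilon$, as it does in the original proof.

**Theorem 3.1** (Sill, 1997) Suppose that $m:[0,1]^D\to\mathbf{R}$ is continuous and monotonic and has bounded partial derivatives. For every $\epsilon>0$, some monotonic network $m_{net}$ satisfies $|m_{net}(\mathbf{x})-m(\mathbf{x})|<\epsilon$ for all $\mathbf{x}\in[0,1]^D$.

**Proof:**

Let $\alpha>0$ bound the partial derivatives, take an integer $n>D\alpha/\epsilon$, and let $S=\{\frac1n,\frac2n,\ldots,1\}^D$. Every point of the cube is *near* a point of $S$, meaning within $\frac1n$ in each coordinate. Define

$$m_{net}(\mathbf{x})=\min_{\mathbf{s}\in S}\ \max_{\mathbf{w}\in S}\ \big[m(\mathbf{s})+\alpha\,\mathbf{w}\cdot(\mathbf{x}-\mathbf{s})\big].\tag{1}$$

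All the weights $\alpha w_d$ are positive, so this is a monotonic network.

Fix $\mathbf{x}$ in the cube, and walk from $\mathbf{s}\in S$ to $\mathbf{x}$ one coordinate at a time. By monotonicity and the mean value theorem, step $d$ changes $m$ by $\alpha p_d(x_d-s_d)$ for some $p_d\in[0,1]$. Thus $m(\mathbf{x})=m(\mathbf{s})+\alpha\,\mathbf{p}^{(\mathbf{s})}\cdot(\mathbf{x}-\mathbf{s})$ for some $\mathbf{p}^{(\mathbf{s})}\in[0,1]^D$, and so

$$m_{net}(\mathbf{x})-m(\mathbf{x})=\alpha\,\min_{\mathbf{s}\in S}\ \max_{\mathbf{w}\in S}\ (\mathbf{w}-\mathbf{p}^{(\mathbf{s})})\cdot(\mathbf{x}-\mathbf{s}).\tag{2}$$

All four vectors lie in the unit cube, so the dot product has magnitude at most $D/n$ whenever $\mathbf{s}$ is near $\mathbf{x}$ or $\mathbf{w}$ is near $\mathbf{p}^{(\mathbf{s})}$. Choosing $\mathbf{s}$ near $\mathbf{x}$ shows that the min-max is at most $D/n$. Choosing, for each $\mathbf{s}$, a $\mathbf{w}$ near $\mathbf{p}^{(\mathbf{s})}$ shows that it is at least $-D/n$. Hence $|m_{net}(\mathbf{x})-m(\mathbf{x})|\le D\alpha/n<\epsilon$. ∎

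## 4 Comparison and Further Results

Nothing in this section is needed for Theorem 3.1. We first compare the proof with the three other routes known to us.

The staircase proof has to tune the steep planes to the mesh, determine which groups can be active at a point, bracket both the network and the target, and then estimate the width of the bracket. Only the last step has a counterpart above. The staircase also needs two small repairs. Its planes have zero weights, which are not of the form $e^z$, and at some points on or near the boundary a bracketing corner falls outside the grid. Neither issue arises for (1).

The lattice argument of (Stone, 1948) needs approximate interpolation at pairs of points, followed by two passages to a finite subcover. It works on any compact domain but gives no bound on the size of the network. For monotonic theorems of Stone-Weierstrass type, see (Minguzzi, 2025).

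The shortest route we can assemble from earlier work uses Proposition 4.4 of (Akian et al., 2016). One chooses a maximum $q$ of finitely many linear forms with nonnegative weights and derives $m(\mathbf{x})-m(\mathbf{s})\le q(\mathbf{x}-\mathbf{s})$ from the mean value theorem. One then applies this inequality in both directions on a finite net, and finally perturbs the weights to make them positive. No choice of $q$ removes the last step, because with strictly positive weights the inequality already fails for constant $m$. Our proof keeps the mean value step and the net. It does without $q$, the inequality and the perturbation, since the groups in (1) are not required to lie above the target. The saving over this route is smaller than the saving over the other two.

The groups in (1) are larger than Sill's. The theorem makes no claim about size, but identity (2) also recovers the size and error bound of his construction, now with positive weights. Write $\mathbf{e}_d$ for the $d$th unit vector and $\mathbf{1}=(1,\ldots,1)$.

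**Proposition 4.1** The error bound $D\alpha/n$ can be achieved with $n^D$ groups of $D+1$ hyperplanes each.

**Proof:**

In (1), and hence in (2), let $\mathbf{w}$ range instead over $\frac1n\mathbf{1}$ and the $D$ vectors $\frac1n\mathbf{1}+D\mathbf{e}_d$. Some $\mathbf{s}\in S$ is near $\mathbf{x}$ and dominates it. For this $\mathbf{s}$ we have $\mathbf{w}\cdot(\mathbf{x}-\mathbf{s})\le0$, so each dot product in (2) is at most $\mathbf{p}^{(\mathbf{s})}\cdot(\mathbf{s}-\mathbf{x})\le D/n$.

For an arbitrary $\mathbf{s}$, the vector $\frac1n\mathbf{1}+\mathbf{p}^{(\mathbf{s})}$ is a convex combination of the allowed $\mathbf{w}$, with coefficient $p^{(\mathbf{s})}_d/D$ on $\frac1n\mathbf{1}+D\mathbf{e}_d$ and the remainder on $\frac1n\mathbf{1}$. The maximum over $\mathbf{w}$ is therefore at least $\frac1n\mathbf{1}\cdot(\mathbf{x}-\mathbf{s})\ge-D/n$. ∎

The hypothesis on derivatives can also be dropped without changing the form of the network.

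**Proposition 4.2** If $m:[0,1]^D\to\mathbf{R}$ is continuous and monotonic and $\epsilon>0$, then (1) is uniformly within $\epsilon$ of $m$ for suitable $\alpha$ and $n$.

**Proof:**

Put $\eta=\epsilon/(2D)$. By uniform continuity there is a $\theta>0$ such that a step of length at most $\theta$ changes $m$ by at most $\eta$. Choose $\alpha>(\max m-\min m)/\theta$. Raising one coordinate by any $h\ge0$ within the cube then raises $m$ by an amount in $[0,\alpha h+\eta]$.

Step $d$ of the walk in Section 3 consequently changes $m$ by an amount within $\eta$ of $\alpha p_d(x_d-s_d)$, for some $p_d\in[0,1]$. The two sides of (2) thus differ by at most $D\eta=\epsilon/2$. The right side has magnitude at most $D\alpha/n$ as before, so any $n>2D\alpha/\epsilon$ suffices. ∎

## 5 Conclusion

Universal approximation by monotonic networks follows from identity (2). The error is a product of two factors, of which the minimum can make one small and the maximum can make the other small.

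Sill closes by asking when the two operations should be taken in the opposite order. The estimate of Section 3 holds equally for $\max_{\mathbf{s}\in S}\min_{\mathbf{w}\in S}$ applied to the same hyperplanes: the choice of $\mathbf{s}$ near $\mathbf{x}$ now gives the lower bound, and the choice of $\mathbf{w}$ near $\mathbf{p}^{(\mathbf{s})}$ gives the upper bound. This worst-case guarantee therefore favors neither order. It leaves open which order is more economical, or easier to train, for a particular target.
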